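# SHARP ORACLE INEQUALITY AND MINIMAX CONSTANTS FOR RANDOM EFFECTS DENSITIES IN A LINEAR MIXED-EFFECTS MODEL WITH KNOWN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of the random intercept or slope in the model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$, $k\le N$, $j\le J$, when the noise density is known and its Fourier transform does not vanish. By conditioning on the residuals of each individual, we build a data-driven estimator which satisfies a sharp oracle inequality for every such noise and every design. This inequality implies the bound of Comte and Samson [2012]. When the noise is self-decomposable and satisfies a tail condition, we determine the minimax integrated squared risk over Sobolev balls up to a factor $1+o(1)$. The estimator attains it without knowing the ball. The result is uniform in $J$ and in the observation times, provided the first and last times are suitably separated. It covers Laplace and Gamma noise for every regularity $b>0$, and Gaussian and logistic noise for $b>1/2$. For a fixed design and a class of ordinary smooth noises, we compute the minimax constant explicitly.

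**Keywords.** Linear mixed-effects model, Deconvolution, Oracle inequality, Exact minimax risk

**MSC 2020 subject classification** 62G07, 62C20

## 1. Introduction

In longitudinal studies, the variability between individuals is commonly described by a random intercept and a random slope. Individual $k$ then yields the measurements

$$Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J. \tag{1}$$

We fix $\omega\in\{\alpha,\beta\}$ and estimate the density of $\omega_1$. The following assumptions hold throughout.

- [A1] The times $t_1<\dots<t_J$ are fixed and known, and $J\ge2$.
- [A2] The $\varepsilon_{k,j}$ are i.i.d., with a density $f_\varepsilon$ whose Fourier transform has no zero.
- [A3] The pairs $(\alpha_k,\beta_k)$ are i.i.d., and $\omega_1$ has a square-integrable density $f$.
- [A4] The random effects and the errors are independent.
- [A5] The density $f_\varepsilon$ is known.

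Comte and Samson [2012] treat this problem by deconvolving combinations of successive measurements. Their Theorem 1 shows that, for ordinary smooth noise, a penalized cutoff achieves the best sum of squared bias and penalty, up to an unspecified factor. Dion [2014] gives further selection rules, with no regularity assumption on the noise, and obtains faster rates by exploiting long time lags. Mabon [2015] treats adaptation when the noise law is unknown. Related panel models are studied by Arellano and Bonhomme [2012] and Botosaru and Powell [2026]. To our knowledge, the exact minimax risk in model (1) has not been determined for non-Gaussian noise and $J\ge3$, even for fixed $J$.

Exact risks are known in simpler models, following Pinsker [1980]. For direct observations, see Golubev [1992], Schipper [1996], Rigollet [2006] and Efromovich [2008]. For deconvolution with super smooth noise, see Efromovich [1997] and Butucea and Tsybakov [2008].

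We show that model (1) is governed by a single function $I(u)$, the mean squared modulus of the characteristic function of the error given the residuals. Our results are the following.

- For every noise and design satisfying [A1]–[A5], our estimator satisfies an oracle inequality whose factor tends to one along the frequency blocks (Theorem 1). It implies the bound of Comte and Samson (Corollary 1).
- For self-decomposable noise satisfying a tail condition, the minimax risk over a Sobolev ball is equivalent to a Pinsker functional of $I$, and our estimator attains it (Theorem 2). The number $J$ may depend arbitrarily on $N$, as long as $t_1$ and $t_J$ stay separated in the sense of (3).
- For a fixed design and a class of ordinary smooth noises, the constant is explicit, and every pair of times contributes to it (Corollary 2).
- For noise with finite variance and finite Fisher information, under the same tail and design conditions, we characterize the designs for which the noise is asymptotically harmless (Corollary 3).

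Several ingredients are borrowed. Conditioning on residuals in a location model goes back to Pitman [1939]. Given the residuals, the errors are heteroscedastic, and we weight them in the manner of Delaigle and Meister [2008], who obtain optimal rates for heteroscedastic deconvolution. The shrinkage rule is the penalized blockwise Stein rule of Cavalier and Tsybakov [2001]. The lower bound uses widely spread densities, as is usual for Pinsker bounds on the line, and the van Trees inequality [Gill and Levit, 1995].

Section 2 defines the estimator and Section 3 states the risk bounds. Two special cases are worked out in Section 4, and Section 5 concludes. All proofs are in the Appendix.

## 2. Definition of the estimator

### 2.1. Model and notations

We write $g^*(u)=\int e^{iux}g(x)dx$, and $\|g\|$ for the norm of $\mathbb L^2(\mathbb R)$.

For individual $k$, draw the line through $(t_1,Y_{k,1})$ and $(t_J,Y_{k,J})$. Let $X_k$ be its intercept if $\omega=\alpha$, and its slope if $\omega=\beta$. Let $R_k\in\mathbb R^{J-2}$ be the vector of residuals from this line at $t_2,\dots,t_{J-1}$; it is empty if $J=2$. Then

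$$X_k=\omega_k+\xi_k,$$

and $(\xi_k,R_k)$ is a linear function of the errors alone. We drop the index $k$ for a generic individual, and set

$$\psi(u,r)=\mathbb E\big(e^{iu\xi}\mid R=r\big),\qquad I(u)=\mathbb E|\psi(u,R)|^2. \tag{2}$$

Both functions are known, and $I$ is even and continuous.

A vector $c\in\mathbb R^J$ is called a *contrast* if $\sum_jc_j(\alpha+\beta t_j)=\omega$ identically. The coordinates of $R$ span the linear forms that vanish on straight lines. Hence, for every contrast, $\sum_jc_jY_j-X$ is a linear function of $R$.

Uniform statements refer to the class $\mathcal T(K)$ of all designs, of any size $J$, such that

$$\max(1,|t_1|,|t_J|)\le K(t_J-t_1). \tag{3}$$

For suitable $K$, this class contains the designs $t_j=j\Delta$ and $t_j=j/J$ for all $J\ge2$. We also put $\mu(x)=\min_{|v|\le x}|f_\varepsilon^*(v)|^4>0$.

The noise is *self-decomposable* if, for each $\lambda\in(0,1)$, it has the law of $\lambda\varepsilon'+\varepsilon''$, where $\varepsilon'$ is a copy of $\varepsilon$ and $\varepsilon''$ is independent of $\varepsilon'$. Gaussian, Laplace, logistic and Gamma laws are self-decomposable, and so are differences of independent Gamma variables [Steutel and van Harn, 2004].

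### 2.2. Estimator of $f^*$

Define

$$\widehat{f^*}(u)=\frac1N\sum_{k=1}^Nh_k(u),\qquad h_k(u)=e^{iuX_k}\,\frac{\overline{\psi(u,R_k)}}{I(u)}.$$

**Proposition 1.** *Assume [A1]–[A5].*

1. *We have $I(u)>0$, $\mathbb Eh_1(u)=f^*(u)$ and $\mathbb E|h_1(u)|^2=1/I(u)$. Any function $g$ with $\mathbb E[e^{iu\xi}g(R)]=1$ satisfies $\mathbb E|g(R)|^2\ge1/I(u)$.*
2. *For designs in $\mathcal T(K)$, $\mu(K|u|)\le I(u)\le1$.*
3. *If the noise is self-decomposable, then $I$ is non-increasing on $[0,\infty)$ for every design.*

Any weighted average of the deconvolution terms $e^{iu\sum_j c_jY_j}/\prod_jf_\varepsilon^*(uc_j)$ over contrasts has the form $e^{iuX}g(R)$. By assertion 1, none has a smaller variance than $h_1(u)$.

### 2.3. Estimator of $f$

For $n\ge1$, let $B_n=\{u:(n-1)^2\le|u|<n^2\}$ and

$$d_n=\frac{|B_n|}{2\pi}=\frac{2n-1}{\pi},\qquad \tau_n=n^{-1/8},\qquad w_n=\frac1{2\pi N}\int_{B_n}\frac{du}{I(u)},\qquad v_n=\frac{d_n}{N\inf_{B_n}I}.$$

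Let $f_n$ and $\check f_n$ be the real functions with Fourier transforms $f^*\mathbf 1_{B_n}$ and $\widehat{f^*}\mathbf 1_{B_n}$. Our estimator is

$$\hat f=\sum_{n:\ v_n\le n^{1/8}}\Big(1-\frac{w_n+\tau_nv_n}{\|\check f_n\|^2}\Big)_+\check f_n. \tag{4}$$

The sum is finite because $v_n\ge d_n/N$. The definition is the same for ordinary smooth and super smooth noise.

## 3. Risk bounds and exact minimax risk

### 3.1. Oracle inequality

Put $s_n=\|f_n\|^2$. The quantity $s_nv_n/(s_n+v_n)=\min_\lambda\{(1-\lambda)^2s_n+\lambda^2v_n\}$ is the risk bound of the ideal shrinkage on block $n$.

**Theorem 1.** *Assume [A1]–[A5]. For all $N\ge1$,*

$$\mathbb E\|\hat f-f\|^2\le\sum_{n\ge1}(1+C\tau_n)\frac{s_nv_n}{s_n+v_n}+C\sum_{n\ge1}\min(v_n,1)\,e^{-n^{1/8}}, \tag{5}$$

*where $C$ depends only on an upper bound for $\|f\|$.*

The constant does not depend on the noise or on the design. Suppose that $1/\mu$ grows at most polynomially and that the design lies in $\mathcal T(K)$. Since $v_n\le d_n/(N\mu(Kn^2))$, inequality (5) gives, for every $\eta>0$,

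$$\mathbb E\|\hat f-f\|^2\le(1+\eta)\sum_n\frac{s_nv_n}{s_n+v_n}+\frac{C_\eta}N .$$

Up to calibration constants, the penalties of Comte and Samson are $\mathrm{pen}(m)=(2\pi N)^{-1}\int_{-\pi m}^{\pi m}V_\omega(u)du$, where

$$V_\beta(u)=1+\frac4{J^2}\sum_{j=1}^{J/2}\Big|f_\varepsilon^*\Big(\frac u{t_{2j}-t_{2j-1}}\Big)\Big|^{-4},\qquad V_\alpha(u)=1+\Big|f_\varepsilon^*\Big(\frac{ut_1}{t_2-t_1}\Big)f_\varepsilon^*\Big(\frac{ut_2}{t_2-t_1}\Big)\Big|^{-2}.$$

Here $J$ is even if $\omega=\beta$, and $t_1t_2\ne0$ if $\omega=\alpha$.

**Corollary 1.** *In this setting, assume [A1]–[A5] and $c_\varepsilon(1+x^2)^\delta\le|f_\varepsilon^*(x)|^{-2}\le C_\varepsilon(1+x^2)^\delta$ for all $x$. Then*

$$\mathbb E\|\hat f-f\|^2\le C\inf_{m\ge1}\Big(\frac1{2\pi}\int_{|u|\ge\pi m}|f^*(u)|^2du+\mathrm{pen}(m)\Big),$$

*where $C$ depends only on $\|f\|$, $\delta$ and $C_\varepsilon/c_\varepsilon$.*

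### 3.2. Exact minimax risk

For $b,L>0$, let $\mathcal A_b(L)$ be the set of densities such that

$$\|f\|_b^2:=\int|f^*(u)|^2(1+u^2)^bdu\le L.$$

Let $\mathcal R_N(\tilde f)$ be the supremum of $\mathbb E\|\tilde f-f\|^2$ over all laws of $(\alpha_1,\beta_1)$ with $f\in\mathcal A_b(L)$. Let $\mathcal R_N$ be its infimum over all estimators based on the whole array $(Y_{k,j})$.

For an even function $H$ with values in $(0,1]$, define

$$\rho_N(H)=\sup\Big\{\frac1{2\pi}\int\frac{q(u)\,du}{1+NH(u)q(u)}\ :\ q\ge0,\ \int q(u)(1+u^2)^bdu\le L\Big\}. \tag{6}$$

Suppose $H$ is continuous and set $a(u)=(1+u^2)^{b/2}$. Pointwise maximization of the Lagrangian shows that the supremum is reached at $q=(a(m)/a-1)_+/(NH)$. This gives

$$\rho_N(H)=\frac1{2\pi N}\int\frac{(1-a(u)/a(m))_+}{H(u)}du,\qquad\text{where }m>0\text{ solves }\int\frac{a(u)(a(m)-a(u))_+}{H(u)}du=NL. \tag{7}$$

In particular, $\rho_N(1)\asymp N^{-2b/(2b+1)}$ is Pinsker's bound for direct observations.

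We denote the monotone envelopes of $I$ by $I_-(u)=\inf_{|v|\le|u|}I(v)$ and $I_+(u)=\sup_{|v|\ge|u|}I(v)$. The lower bound requires a tail condition.

- [A6] For some $\gamma\in(0,2b)$, $\ \mathbb P(|\varepsilon|>x^\gamma)+\exp(-x^{1+\gamma})=o(\mu(x))$ as $x\to\infty$.

If $|f_\varepsilon^*(x)|\ge c(1+|x|)^{-\delta}$, then [A6] holds as soon as $\mathbb E|\varepsilon|^p<\infty$ for some $p>2\delta/b$: take $\gamma=4\delta/p$. It therefore holds for Laplace and Gamma noise for every $b>0$. For Gaussian and logistic noise it holds when $b>1/2$, with any $\gamma\in(1,2b)$.

**Theorem 2.** *Assume [A1]–[A5], and fix $f_\varepsilon$, $b$, $L$ and $K$. The following statements hold as $N\to\infty$, uniformly over the designs in $\mathcal T(K)$.*

1. *$\mathcal R_N(\hat f)\le(1+o(1))\,\rho_N(I_-)$.*
2. *Under [A6], $\mathcal R_N\ge(1-o(1))\,\rho_N(I_+)$. This remains true if $\alpha_1$ and $\beta_1$ are required to be independent.*
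3. *Under [A6], if the noise is self-decomposable, then*
$$\mathcal R_N\sim\mathcal R_N(\hat f)\sim\rho_N(I).$$

Assertion 3 follows from the first two, because $I_-=I_+=I$ by Proposition 1. The estimator $\hat f$ depends on neither $b$ nor $L$, so adaptation costs nothing, even in the constant.

## 4. Special cases

### 4.1. Ordinary smooth noise and a fixed design

The next assumption does not require self-decomposability.

- [A7] For some $\delta>1/2$ and $a_\varepsilon\neq0$, $u^\delta f_\varepsilon^*(u)\to a_\varepsilon$ as $u\to+\infty$. The density $f_\varepsilon$ is bounded away from zero on compact sets. Outside some compact set it is of class $C^{\lceil\delta\rceil}$, and its derivatives up to that order are bounded in modulus by $Cf_\varepsilon$.

Examples are finite mixtures of centered Laplace laws, and differences of two independent Gamma variables whose shapes add up to more than $1/2$.

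For $j<l$, let $c^{jl}$ be the unique contrast supported by $\{j,l\}$. Let $p_R$ be the density of $R$, and let $p_{jl}$ be its density when $\varepsilon_j$ and $\varepsilon_l$ are replaced by $0$. Put

$$\kappa_{jl}=\int\frac{p_{jl}^2}{p_R}\ \ge1,$$

with $\kappa_{12}=1$ if $J=2$.

**Proposition 2.** *Assume [A1]–[A5] and [A7]. Fix the design, with all $t_j\ne0$ if $\omega=\alpha$. Then the $\kappa_{jl}$ are finite and, as $|u|\to\infty$,*

$$I(u)\sim\Lambda|u|^{-4\delta},\qquad\Lambda=|a_\varepsilon|^4\sum_{j<l}\kappa_{jl}\,\big|c^{jl}_jc^{jl}_l\big|^{-2\delta}.$$

*For the slope, $\Lambda=|a_\varepsilon|^4\sum_{j<l}\kappa_{jl}(t_l-t_j)^{4\delta}$.*

**Corollary 2.** *Under the assumptions of Proposition 2, suppose that $\mathbb E|\varepsilon|^p<\infty$ for some $p>2\delta/b$. Then, with $\nu=4\delta+1$,*

$$\mathcal R_N\sim\mathcal R_N(\hat f)\sim\frac{L(2b+\nu)}{2\pi\nu}\left(\frac{2b}{(b+\nu)(2b+\nu)\,L\Lambda N}\right)^{2b/(2b+\nu)}.$$

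This quantifies the gain over successive differences. For the slope and $t_j=j\Delta$,

$$\lim_{|u|\to\infty}V_\beta(u)I(u)=\frac2J\sum_{j<l}\kappa_{jl}(l-j)^{4\delta},$$

which is at least of order $J^{4\delta+1}$. For Laplace noise and $J=6$, as in the simulations of Comte and Samson, the high-frequency variance is thus divided by at least $180\,803$. Compared with the best single pair of times, it is divided by a factor at least of order $J^2$.

### 4.2. Growing number of observation times

Let $c^{LS}$ be the least squares contrast and $S=1/\sum_j(c_j^{LS})^2$. For the slope, $S=\sum_j(t_j-\bar t)^2$.

For Gaussian noise with variance $\sigma^2$, the least squares error is independent of $R$, so $I(u)=\exp(-\sigma^2u^2/S)$. For $b>1/2$, Theorem 2 and (7) then give the exact risk for every growth of $J$. For more general noise, $S$ still decides when the noise becomes harmless.

**Corollary 3.** *Assume [A1]–[A6], and suppose that $f_\varepsilon$ has finite variance and finite Fisher information for location. Along any sequence of designs in $\mathcal T(K)$,*

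$$\mathcal R_N\sim\rho_N(1)\quad\Longleftrightarrow\quad S\,N^{-2/(2b+1)}\to\infty .$$

*In that case $\mathcal R_N(\hat f)\sim\rho_N(1)$.*

For $t_j=j\Delta$, the condition reads $J\gg N^{2/(6b+3)}$ for the slope, and $J\gg N^{2/(2b+1)}$ for the intercept.

## 5. Conclusion

Under the conditions of Theorem 2(3) or Corollary 2, the estimator (4) cannot be improved asymptotically in maximal risk, even by a constant factor. For other noises, Theorem 1 still applies, but the two bounds of Theorem 2 may differ when $I$ oscillates. The lower bound does not cover heavy-tailed super smooth noise such as the Cauchy law. We have not studied unknown noise, nor the numerical computation of $\psi$ and $I$.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

The variable $\xi$ is a linear combination of $\varepsilon_1$ and $\varepsilon_J$, so Jensen's inequality and [A2] give $I(u)\ge|\mathbb Ee^{iu\xi}|^2>0$. Under (3), both coefficients are at most $K$ in modulus. Together with $|\psi|\le1$, this proves assertion 2.

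Since $\omega$ is independent of $(\xi,R)$, we have $\mathbb E[e^{iuX}g(R)]=f^*(u)\mathbb E[\psi(u,R)g(R)]$. This gives the mean of $h_1$, and its second moment is immediate. If $\mathbb E[\psi(u,R)g(R)]=1$, the Cauchy–Schwarz inequality yields $1\le I(u)\mathbb E|g(R)|^2$.

For assertion 3, write $\varepsilon_j=\lambda\varepsilon_j'+\varepsilon_j''$ independently for each $j$. By linearity, $(\xi,R)=(\lambda\xi'+\xi'',\lambda R'+R'')$. Then

$$\mathbb E(e^{iu\xi}\mid R',\varepsilon'')=e^{iu\xi''}\psi(\lambda u,R').$$

Since $R$ is a function of $(R',\varepsilon'')$, the conditional Jensen inequality gives $I(u)\le I(\lambda u)$. □

### A.2. Proof of Theorem 1

We use Talagrand's inequality in the form of Bousquet [2002]. Let $Z$ be a sum of i.i.d. centered elements of a separable Hilbert space, each of norm at most $M$, and suppose that $\mathbb E\langle Z,g\rangle^2\le\sigma^2$ for all unit vectors $g$. Then, for $x>0$,

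$$\mathbb P(\|Z\|\ge\mathbb E\|Z\|+x)\le\exp\Big(-\frac{x^2}{2\sigma^2+4M\,\mathbb E\|Z\|+2Mx/3}\Big). \tag{8}$$

The loss is the sum of the losses on the blocks. If $v_n>n^{1/8}$, the loss on block $n$ equals

$$s_n=\Big(1+\frac{s_n}{v_n}\Big)\frac{s_nv_n}{s_n+v_n}\le(1+\|f\|^2\tau_n)\frac{s_nv_n}{s_n+v_n}.$$

Now fix $n$ with $v_n\le n^{1/8}$, and normalize:

$$\theta=f_n/\sqrt{v_n},\quad U=\check f_n/\sqrt{v_n},\quad Z=U-\theta,\quad s=\|\theta\|^2,\quad w=w_n/v_n\le1,\quad\tau=\tau_n.$$

*Fluctuations of $Z$.* By Proposition 1,

$$\mathbb E\|Z\|^2=w-s/N,\qquad s/N\le\|f\|^2/d_n\le C\tau.$$

For $u,u'\in B_n$, independence and the Cauchy–Schwarz inequality give

$$\big|\mathbb Eh_1(u)\overline{h_1(u')}\big|\le|f^*(u-u')|\big/\inf_{B_n}I.$$

Hence, for $\|g\|=1$,

$$\mathbb E\langle Z,g\rangle^2\le\frac1{4\pi^2d_n}\iint_{B_n^2}|g^*(u)g^*(u')f^*(u-u')|\,du\,du'\le\frac{\|f\|}{\sqrt{d_n}}=:\sigma^2\le Cn^{-1/2}.$$

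Since $|h_k|\le1/I$, each summand of $Z$ has norm at most $M=2\sqrt{v_n/d_n}\le Cn^{-7/16}$. Moreover $\mathbb E\|Z\|\le\sqrt w\le1$, and $\sqrt{w+y}-\sqrt w\ge\min(y,\sqrt y)/3$ for $y>0$. Thus (8) gives

$$\mathbb P(\|Z\|^2>w+y)\le\exp\big(-cn^{7/16}\min(y^2,\sqrt y)\big).$$

Integrating over $y\ge\tau/2$, we obtain

$$r:=\mathbb E(\|Z\|^2-w-\tau/2)_+\le C\exp(-cn^{3/16}). \tag{9}$$

*Comparison with the oracle.* The weight $\hat\lambda=(1-(w+\tau)/\|U\|^2)_+$ minimizes over $[0,1]$ the function

$$\lambda^2\|U\|^2-2\lambda(\|U\|^2-w-\tau)+s=\|\lambda U-\theta\|^2-2\lambda D,$$

where $D=\|Z\|^2-w-\tau+\langle Z,\theta\rangle$. Take $\lambda_0=s/(1+s)$, for which $\mathbb E\|\lambda_0U-\theta\|^2\le\lambda_0$. Then

$$\mathbb E\|\hat\lambda U-\theta\|^2\le\lambda_0+2\,\mathbb E[(\hat\lambda-\lambda_0)D].$$

Suppose first that $s\le1$, so that $s\le2\lambda_0$. Using $(x-\tau/2)_+\le x^2/(2\tau)$, we get

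$$\mathbb E[(\hat\lambda-\lambda_0)D]\le\mathbb ED_+-\lambda_0\mathbb ED\le r+\frac{s\sigma^2}{2\tau}+\lambda_0\Big(\tau+\frac sN\Big)\le r+C\tau\lambda_0.$$

Suppose next that $s>1$, so that $\lambda_0>1/2$. We have $(1-\hat\lambda)\|U\|\le\sqrt{w+\tau}\le\sqrt2$ and $(1-\lambda_0)\sqrt s\le1/2$. Therefore $|\hat\lambda-\lambda_0|\sqrt s\le2+\|Z\|$, and the Cauchy–Schwarz inequality gives

$$\mathbb E|(\hat\lambda-\lambda_0)\langle Z,\theta\rangle|\le3\sigma\le C\tau.$$

Also $\mathbb E\big|\|Z\|^2-w-\tau\big|\le2r+\tau+s/N$.

In both cases, $\mathbb E\|\hat\lambda U-\theta\|^2\le(1+C\tau)\lambda_0+4r$. We multiply by $v_n$ and note that $v_n\lambda_0=s_nv_n/(s_n+v_n)$. By (9) and $v_n\le n^{1/8}$, we have $v_nr\le C\min(v_n,1)e^{-n^{1/8}}$. Summing over $n$ proves (5). □

### A.3. Proof of Corollary 1

We first check that $1/I\le V_\omega$. For $\omega=\alpha$, apply Proposition 1(1) to the deconvolution term of the contrast supported by $\{1,2\}$. For $\omega=\beta$, apply it to the average of the terms of the $J/2$ contrasts supported by $\{2j-1,2j\}$. These supports are disjoint, so each cross product has expectation $1$, and the second moment is at most $V_\beta$.

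The assumption on $f_\varepsilon^*$ gives $V_\omega(u)\le CA^{4\delta}V_\omega(u')$ whenever $A\ge1$ and $|u|\le A|u'|$. Hence

$$v_n\le Cd_nV_\omega(n^2)/N,\qquad\mathrm{pen}(m)\ge c\,mV_\omega(\pi m)/N.$$

Let $n_m=\lceil\sqrt{\pi m}\rceil$. Then $\sum_{n\le n_m}v_n\le C\,\mathrm{pen}(m)$, and $\sum_{n>n_m}s_n$ is at most the squared bias term. Finally $v_n\le Cn^{1+8\delta}\mathrm{pen}(1)$, so the last sum in (5) is at most $C\,\mathrm{pen}(m)$. □

### A.4. Proof of Theorem 2(1)

Write $\rho=\rho_N(I_-)$ and fix $\eta>0$. On $\mathcal A_b(L)$ we have $\|f\|^2\le L/(2\pi)$, so the constant in (5) is uniform.

On $B_{n+1}$ we have $I_-\le\inf_{B_n}I$, and $d_{n+1}\ge d_n$. Thus, if $q=s/d_{n+1}$ on $B_{n+1}$ for some $s\ge0$,

$$\frac1{2\pi}\int_{B_{n+1}}\frac{q}{1+NI_-q}\ge\frac{sv_n}{s+v_n}. \tag{10}$$

Take $q=s_n/d_{n+1}$ on $B_{n+1}$ for every $n\ge n_0$, and $q=0$ elsewhere. If $n_0=n_0(\eta,b)$ is large enough, then $\int q(1+u^2)^b\le(1+\eta)L$. Using $q/(1+\eta)$ in (6), we get

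$$\sum_{n\ge n_0}\frac{s_nv_n}{s_n+v_n}\le(1+\eta)\rho.$$

Next apply (10) on a single block with $s=cn^{-4b}$, which is admissible in (6) for a small $c=c(b,L)$. This gives $\min(v_n,1)\le Cn^{4b}\rho$. After increasing $n_0$, we have $C\tau_{n_0}\le\eta$, and the terms $n\ge n_0$ of the last sum in (5) contribute at most $\eta\rho$.

The terms $n<n_0$ of both sums contribute at most

$$C\sum_{n<n_0}v_n\le C\sum_{n<n_0}\frac{d_n}{N\mu(Kn^2)}=O(1/N).$$

This is $o(\rho)$ uniformly over $\mathcal T(K)$, since $\rho\ge\rho_N(1)$. As $\eta$ is arbitrary, the result follows. □

### A.5. Proof of Theorem 2(2)

Write $H=I_+$ and $\rho=\rho_N(H)$, and define $m$ by $\rho=m^{-2b}$. For every $x>0$,

$$\rho\le\frac{x}{\pi N\mu(Kx)}+\frac{Lx^{-2b}}{2\pi}.$$

Hence $m\to\infty$ uniformly over $\mathcal T(K)$.

Fix a small $\eta\le1/20$ with $1/\eta$ an integer. Constants $C$ depend only on $b$ and $L$, while $C_\eta$ and $c_\eta$ may also depend on $\eta$. All $o(1)$ terms are for fixed $\eta$ and are uniform over $\mathcal T(K)$.

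**Step 1. A nearly least favourable spectrum.** Choose $c_0=c_0(b,L)$ so that $L/(4\pi(1+4c_0^2m^2)^b)>\rho$ for large $m$. In (6), take $q=L/(2c_0m(1+4c_0^2m^2)^b)$ on $c_0m\le|u|\le2c_0m$, and $q=0$ elsewhere. This gives

$$\rho\ge\frac{c_0m}{2\pi}\min\Big(q,\frac1{NH(c_0m)}\Big).$$

By the choice of $c_0$, the minimum must be the second term. So $1/(NH(c_0m))\le C\rho/m$.

Consequently, for $\eta\le c_0$ and any admissible $q$, the frequencies $|u|<\eta m$ contribute at most $C\eta\rho$ to (6). The frequencies $|u|\ge m/\eta$ contribute at most $C\eta^{2b}\rho$.

Take an admissible $q$ whose value is at least $(1-\eta)\rho$. By concavity we may assume it even. Cut $[\eta m,m/\eta)$ into half-open intervals $A^0$ of length $\eta^2m$. For each of them set

$$A=A^0+2\eta^2m,\qquad H_A=H(\sup A^0),\qquad q_A=\frac{1-\eta}{(1+4\eta)^{2b}}\,\frac1{|A^0|}\int_{A^0}q,$$

and discard the intervals with $q_A=0$. We have $A\subset[\eta m,2m/\eta]$, $q_A\le C_\eta m^{-2b-1}$ and $H_A\ge\mu(Km/\eta)$. Since $\inf A-\eta^2m=\sup A^0$,

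$$I(u)\le H_A\quad\text{for }|u|\ge\inf A-\eta^2m. \tag{11}$$

Since $\sup A+\eta^2m\le(1+4\eta)\inf A^0$,

$$2\sum_A|A|\,q_A\big(1+(\sup A+\eta^2m)^2\big)^b\le(1-\eta)L. \tag{12}$$

Finally, $H\ge H_A$ on $A^0$, so Jensen's inequality gives

$$\frac1\pi\sum_A\frac{|A|\,q_A}{1+NH_Aq_A}\ge\big(1-C\eta-C\eta^{2b}\big)\rho. \tag{13}$$

**Step 2. A parametric family.** Fix $\gamma'\in(\gamma,2b)$, and put $T=m^{\gamma'}$ and $M=\lfloor\eta^3Tm/e\rfloor$. Let $\varphi$ be the density of a sum of $M$ independent uniform variables on $[-\eta T/M,\eta T/M]$. Let $W=\mathbf 1_{[0,T]}\star\varphi$.

Then $0\le W\le1$. The function $W$ equals $1$ on $[\eta T,T-\eta T]$ and vanishes outside $[-\eta T,T+\eta T]$. Its translates by multiples of $T$ add up to $1$. Moreover

$$|\varphi^*(v)|\le\Big(\frac{\eta^2m}{e|v|}\Big)^M.$$

Enumerate as $(e_\ell)$ the functions $\sqrt{2/T}\cos(ux)$ and $\sqrt{2/T}\sin(ux)$, for $u\in(2\pi/T)\mathbb Z\cap\bigcup A$. Let $u_\ell$ be the frequency of $e_\ell$, and write $q_\ell=q_A$ and $H_\ell=H_A$ when $u_\ell\in A$. Each interval $A$ supplies $(1+o(1))T|A|/\pi$ functions.

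Put $g_\ell=We_\ell$. For every $T$-periodic function $g$, we have $\int Wg=\int_0^Tg$. Since $W^2\le W$, it follows that

$$\int g_\ell=0,\qquad\Big\|\sum_\ell c_\ell g_\ell\Big\|^2\le\sum_\ell c_\ell^2,\qquad\|g_\ell\|^2\ge1-4\eta. \tag{14}$$

On $E_\ell=\{u:||u|-u_\ell|\ge\eta^2m\}$, we have $|u\pm u_\ell|\ge\eta^2m$ and $1+u^2\le C_\eta|u\pm u_\ell|^2$. Also

$$|g_\ell^*(u)|\le(2T)^{-1/2}\big(|W^*(u+u_\ell)|+|W^*(u-u_\ell)|\big).$$

The bound on $\varphi^*$ and $\int|\mathbf 1_{[0,T]}^*|^2=2\pi T$ therefore give, once $M\ge b$,

$$\int_{E_\ell}|g_\ell^*(u)|^2(1+u^2)^bdu\le\epsilon_N:=C_\eta m^{2b}e^{-2M}. \tag{15}$$

The number $\epsilon_N$ decays faster than any power of $m$. Since $\gamma'>\gamma$, [A6] also gives $\epsilon_N=o(\mu(Km/\eta))$.

Let $F$ be a $C^\infty$ density with compact support, equal to $1/(1+7\eta)$ on $[-3\eta,1+3\eta]$. Put $f_0(x)=F(x/T)/T$, so that $\|f_0\|_b^2\le C_\eta/T$. Define

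$$P_\theta=\sum_\ell\theta_\ell e_\ell,\qquad f_\theta=f_0+WP_\theta,\qquad\Gamma(\theta)=\max\Big(\frac{T\|P_\theta\|_\infty}\eta,\ \frac{\|f_\theta\|_b}{\sqrt L}\Big).$$

If $\Gamma(\theta)\le1$, then $f_\theta$ is a density in $\mathcal A_b(L)$, and

$$f_\theta\ge(1-8\eta)/T\quad\text{on }[-3\eta T,T+3\eta T]. \tag{16}$$

**Step 3. The prior.** Choose a symmetric density with variance at most $1$ and Fisher information at most $1+\eta$, whose square root is $C^1$ with compact support. A smoothly truncated and rescaled Gaussian density will do. Let $(\zeta_\ell)$ be i.i.d. with this density, and let $\pi_0$ be the density of $\theta=(\sqrt{q_\ell/T}\,\zeta_\ell)_\ell$. We claim that

$$\pi_0(\Gamma\le1-\eta/4)\to1. \tag{17}$$

For fixed $x$, $TP_\theta(x)$ is a sum of independent, centered, bounded variables. The squares of their bounds add up to at most $C_\eta\sum_\ell q_\ell\le C_\eta m^{\gamma'-2b}$. Bernstein's inequality for trigonometric polynomials gives $\|P_\theta'\|_\infty\le(2m/\eta)\|P_\theta\|_\infty$. So $\|P_\theta\|_\infty$ is at most twice the maximum of $|P_\theta|$ over a grid of $C_\eta Tm$ points. Hoeffding's inequality and a union bound show that $T\|P_\theta\|_\infty\to0$ in probability.

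Next write $\|WP_\theta\|_b^2=\zeta^\top G\zeta$, where $G$ is a non-negative matrix. By (14) and (15),

$$\|g_\ell\|_b^2\le2\pi\big(1+(u_\ell+\eta^2m)^2\big)^b+\epsilon_N.$$

With (12), this gives $\mathbb E\,\zeta^\top G\zeta\le\operatorname{tr}G\le(1-\eta)L+o(1)$.

Using (14) on $|u|\le3m/\eta$, and (15) with the Cauchy–Schwarz inequality elsewhere, we get $\|\sum c_\ell g_\ell\|_b^2\le C_\eta m^{2b}\sum c_\ell^2$. Thus $\|G\|_{op}\le C_\eta/(Tm)$, and

$$\operatorname{Var}(\zeta^\top G\zeta)\le C_\eta\|G\|_{op}\operatorname{tr}G\to0.$$

Since $\|f_0\|_b\to0$ and $\sqrt{1-\eta}<1-\eta/4$, claim (17) follows.

Let $\Xi=\min(1,4(1-\Gamma)_+/\eta)$, and take the prior $\pi_1=\pi_0\Xi^2/\int\pi_0\Xi^2$. It is carried by $\{\Gamma<1\}$, and $\sqrt{\pi_1}$ is Lipschitz with compact support. By (17), the normalizing constant tends to $1$.

Almost everywhere, $|\partial_\ell\Xi|\le C_\eta(\sqrt T+m^b)$. This is $o(\sqrt{T/q_\ell})$, because $T/q_\ell\ge c_\eta Tm^{2b+1}$. By the triangle inequality in $\mathbb L^2$,

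$$\mathcal F_\ell:=4\int(\partial_\ell\sqrt{\pi_1})^2\le(1+\eta+o(1))\,T/q_\ell. \tag{18}$$

**Step 4. Fisher information of $(X,R)$.** Let $\Gamma(\theta)\le1$. With respect to $dx\otimes\mathbb P_R$, the pair $(X,R)$ has density

$$p_\theta(x,r)=\mathbb E(f_\theta(x-\xi)\mid R=r).$$

Its derivative in $\theta_\ell$ is $\dot p_\ell(x,r)=\mathbb E(g_\ell(x-\xi)\mid R=r)$. By (16), $|g_\ell|\le C\sqrt Tf_\theta$, and hence $|\dot p_\ell|\le C\sqrt Tp_\theta$. Consider the set

$$\Omega=\{(x,r):x\in[-2\eta T,T+2\eta T],\ \mathbb P(|\xi|>\eta T\mid R=r)\le\eta\}.$$

On $\Omega$, (16) gives $p_\theta\ge(1-9\eta)/T$. Plancherel's formula, (11) and (15) give

$$\iint\dot p_\ell^2\,dx\,d\mathbb P_R=\frac1{2\pi}\int|g_\ell^*(u)|^2I(u)du\le H_\ell+\epsilon_N.$$

Now let $y$ lie in the support of $g_\ell$. If $(y+\xi,R)\notin\Omega$, then either $|\xi|>\eta T$ or $\mathbb P(|\xi|>\eta T\mid R)>\eta$. Markov's inequality and $\|g_\ell\|_1\le\sqrt{2T}$ yield

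$$\iint_{\Omega^c}\frac{\dot p_\ell^2}{p_\theta}\le C\sqrt T\iint_{\Omega^c}|\dot p_\ell|\le C_\eta T\,\mathbb P(|\xi|>\eta T).$$

By (3), [A6] and $\gamma'>\gamma$,

$$\mathbb P(|\xi|>\eta T)\le2\,\mathbb P\big(|\varepsilon|>\eta T/(2K)\big)=o(\mu(Km/\eta)).$$

Since $H_\ell\ge\mu(Km/\eta)$, we conclude that

$$\mathcal J_\ell(\theta):=\iint\frac{\dot p_\ell^2}{p_\theta}\le(1+C\eta+o(1))\,TH_\ell. \tag{19}$$

**Step 5. Bayes risk.** Let $\tilde f$ be a bounded $\mathbb L^2$-valued estimator based on $(X_k,R_k)_{k\le N}$, possibly randomized. Expectations now include $\theta\sim\pi_1$. We apply the van Trees argument to the score

$$Q_\ell=\partial_\ell\log\Big(\pi_1(\theta)\prod_kp_\theta(X_k,R_k)\Big).$$

Integration by parts in $\theta_\ell$ gives $\mathbb E[\langle\tilde f-f_\theta,g_\ell\rangle Q_\ell]=\|g_\ell\|^2$. Also $\mathbb EQ_\ell^2=\mathcal F_\ell+N\,\mathbb E\mathcal J_\ell(\theta)$.

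By duality, (14) implies $\|g\|^2\ge\sum_\ell\langle g,g_\ell\rangle^2$ for all $g\in\mathbb L^2$. The Cauchy–Schwarz inequality, (18) and (19) therefore give

$$\mathbb E\|\tilde f-f_\theta\|^2\ge\sum_\ell\frac{(1-4\eta)^2}{\mathcal F_\ell+N\,\mathbb E\mathcal J_\ell(\theta)}\ge(1-C\eta-o(1))\sum_\ell\frac{q_\ell/T}{1+NH_\ell q_\ell}.$$

Counting the functions in each interval and using (13), we obtain

$$\mathbb E\|\tilde f-f_\theta\|^2\ge(1-C\eta-C\eta^{2b}-o(1))\,\rho. \tag{20}$$

**Step 6. Return to the full data.** Let $\omega'$ be the other random effect, and let $X'=\omega'+\xi'$ be the other coefficient of the line of Section 2.1. The data of one individual are equivalent to $(X,R,X')$.

Take $\omega'\sim\mathcal N(0,B^2)$, independent of $\omega$. Conditioning on $\omega$ and the errors shows that the laws of $(X,R,X')$ and $(X,R,\omega')$ are within total variation distance $\mathbb E\min(1,|\xi'|/B)$, whatever $\theta$. For fixed $N$ and a fixed design, the distance between the corresponding $N$-samples thus tends to $0$ as $B\to\infty$.

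Projecting an estimator on the $\mathbb L^2$ ball of radius $\sqrt{L/(2\pi)}$ does not increase its loss, and makes that loss bounded. An estimator based on $(X_k,R_k,\omega'_k)_k$ is a randomized estimator based on $(X_k,R_k)_k$. Letting $B\to\infty$ shows that the right-hand side of (20) is a lower bound for $\mathcal R_N$. We conclude by letting $N\to\infty$ and then $\eta\to0$. □

### A.6. Proof of Proposition 2

The case $J=2$ is immediate, so let $J\ge3$. Put $\Psi_u(r)=\psi(u,r)p_R(r)$, so that $I(u)=\int|\Psi_u|^2/p_R$.

For $z\in\mathbb R^{J-2}$, define $s\in\mathbb R^J$ by $u\xi+z\cdot R=\sum_js_j\varepsilon_j$. The Fourier transform of $\Psi_u$ at $z$ is $\prod_jf_\varepsilon^*(s_j)$. For $u\neq0$, the vector $s$ ranges over $\mathcal S_u=u\mathcal S_1$, where $\mathcal S_1$ is the affine space of contrasts. We equip $\mathcal S_u$ with the measure $dz$. For each pair $e=\{j,l\}$, the variables $(s_n)_{n\notin e}$ are affine coordinates on $\mathcal S_u$. Their Jacobian does not depend on $u$, and they vanish at $s=uc^e$.

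By the assumption on the design, $\mathcal S_1$ meets no coordinate axis, so it is at a positive distance from each axis. Every $s\in\mathcal S_u$ therefore has two coordinates of modulus at least $c|u|$. Hence

$$\prod_j(1+|s_j|)^{-\delta}\le C|u|^{-2\delta}\sum_e\prod_{n\notin e}(1+|s_n|)^{-\delta}. \tag{21}$$

Since $\delta>1/2$, the right-hand side has $\mathbb L^2(\mathcal S_u)$ norm $O(|u|^{-2\delta})$.

*Expansion in $\mathbb L^2$.* Put $\Phi_e(u)=f_\varepsilon^*(uc_j^e)f_\varepsilon^*(uc_l^e)$. We claim that

$$\prod_jf_\varepsilon^*(s_j)=\sum_e\Phi_e(u)\prod_{n\notin e}f_\varepsilon^*(s_n)+o(|u|^{-2\delta})\quad\text{in }\mathbb L^2(\mathcal S_u). \tag{22}$$

For fixed $A$, the sets $D_e=\{s\in\mathcal S_u:|s_n|\le A\text{ for all }n\notin e\}$ are disjoint when $|u|$ is large. On $D_e$ we have $s=uc^e+O(A)$. By [A7], the left-hand side of (22) equals there the $e$-th term times $1+o(1)$, uniformly.

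It remains to bound the left-hand side outside $\bigcup_eD_e$, and each $e$-th term outside $D_e$. By (21), these parts are at most

$$C|u|^{-2\delta}\sum_e\mathbf 1_{D_e^c}\prod_{n\notin e}(1+|s_n|)^{-\delta}.$$

The norm of this function is $|u|^{-2\delta}$ times a quantity that does not depend on $u$ and tends to $0$ as $A\to\infty$. This proves (22).

Write $\xi-\sum_jc_j^e\varepsilon_j=\lambda_e(R)$. The linear forms $\lambda_e$ are distinct, because the contrasts $c^e$ are distinct. The $e$-th term of (22) is the Fourier transform of $\Phi_e(u)e^{iu\lambda_e}p_e$. Thus

$$\Psi_u=\sum_e\Phi_e(u)e^{iu\lambda_e}p_e+o(|u|^{-2\delta})\quad\text{in }\mathbb L^2(\mathbb R^{J-2}).$$

On any ball $\mathcal B$, the density $p_R$ is bounded away from zero, by [A7]. The Riemann–Lebesgue lemma removes the cross terms, and we get

$$|u|^{4\delta}\int_{\mathcal B}\frac{|\Psi_u|^2}{p_R}\longrightarrow|a_\varepsilon|^4\sum_{e=\{j,l\}}|c_j^ec_l^e|^{-2\delta}\int_{\mathcal B}\frac{p_e^2}{p_R}. \tag{23}$$

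*Large residuals.* Take a $C^\infty$ function $\vartheta\ge0$ supported by $[-1,1]$, with $\sum_{n\in\mathbb Z}\vartheta(\cdot-n)=1$. Put $\phi_n=f_\varepsilon\,\vartheta(\cdot-n)$ and $b_n=\inf_{[n-2,n+2]}f_\varepsilon>0$. Then $\sum_nb_n<\infty$, and

$$|\phi_n^*(x)|\le Cb_n(1+|x|)^{-\delta}.$$

For large $|n|$, this follows by integration by parts, since [A7] makes $f_\varepsilon$ and its derivatives $O(b_n)$ on $[n-2,n+2]$. For the finitely many other $n$, $\phi_n^*$ is the convolution of $f_\varepsilon^*$ with a Schwartz function.

For $\mathbf n\in\mathbb Z^J$, put $b_{\mathbf n}=\prod_jb_{n_j}$, and let $E_{\mathbf n}$ be the image of $\mathbf n+[-1,1]^J$ under the residual map. The expansion $\prod_jf_\varepsilon(x_j)=\sum_{\mathbf n}\prod_j\phi_{n_j}(x_j)$ gives $\Psi_u=\sum_{\mathbf n}\Psi_{u,\mathbf n}$. Each $\Psi_{u,\mathbf n}$ vanishes outside $E_{\mathbf n}$ and has Fourier transform $\prod_j\phi^*_{n_j}(s_j)$. By (21),

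$$\int|\Psi_{u,\mathbf n}|^2\le Cb_{\mathbf n}^2|u|^{-4\delta}.$$

On the other hand, $\prod_jf_\varepsilon(x_j)\ge5^{-J}\sum_{\mathbf n}b_{\mathbf n}\mathbf 1_{\mathbf n+[-2,2]^J}(x)$. If $r\in E_{\mathbf n}$, the plane $\{R=r\}$ meets $\mathbf n+[-2,2]^J$ in a set containing a unit disc. Integrating over this plane gives

$$p_R\ge c\sum_{\mathbf n}b_{\mathbf n}\mathbf 1_{E_{\mathbf n}}.$$

The Cauchy–Schwarz inequality now yields $|\Psi_u|^2/p_R\le C\sum_{\mathbf n}|\Psi_{u,\mathbf n}|^2/b_{\mathbf n}$. Therefore $|u|^{4\delta}I(u)$ is bounded, and

$$|u|^{4\delta}\int_{\mathcal B^c}\frac{|\Psi_u|^2}{p_R}\le C\sum_{\mathbf n:\,E_{\mathbf n}\not\subset\mathcal B}b_{\mathbf n}.$$

The right-hand side tends to $0$ as $\mathcal B$ increases to $\mathbb R^{J-2}$. Together with (23), this proves that the $\kappa_{jl}$ are finite and that $|u|^{4\delta}I(u)\to\Lambda$. □

### A.7. Proof of Corollary 2

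Assumption [A6] holds, and a fixed design belongs to some $\mathcal T(K)$. By Proposition 2, both $I_-$ and $I_+$ are continuous, positive and equivalent to $\Lambda|u|^{1-\nu}$. For any such function $H$, the solution $m$ of (7) tends to infinity, and the substitution $u=mx$ gives

$$NL\sim\frac{2b\,m^{2b+\nu}}{\Lambda(b+\nu)(2b+\nu)},\qquad\rho_N(H)\sim\frac{b\,m^\nu}{\pi N\Lambda\,\nu(b+\nu)}.$$

It remains to eliminate $m$ and apply assertions 1 and 2 of Theorem 2. □

### A.8. Proof of Corollary 3

Let $\sigma^2$ and $\mathcal F$ be the variance and the Fisher information of $f_\varepsilon$. We first show that

$$1-\frac{\sigma^2u^2}S\le I(u)\le\Big(1+\frac{u^2}{\mathcal FS}\Big)^{-1}. \tag{24}$$

Proposition 1(1), applied to the least squares contrast, gives $I(u)\ge|\mathbb E\exp(iu\sum_jc_j^{LS}\varepsilon_j)|^2$. This implies the left inequality.

For the right inequality, consider the model $Y_j=\theta Sc_j^{LS}+\varepsilon_j$ with $\theta\in\mathbb R$. The vector $c^{LS}$ is an affine function of the times, so this is model (1) with deterministic effects and $\omega=\theta$. Its Fisher information is $\mathcal FS$. The bounded statistic $h_1(u)$ has mean $e^{iu\theta}$ and variance $1/I(u)-1$. The Cramér–Rao inequality for its imaginary part at $\theta=0$ gives $1/I(u)-1\ge u^2/(\mathcal FS)$.

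Both bounds in (24) are monotone in $|u|$, so they also hold for $I_-$ and $I_+$. Put $m_0=N^{1/(2b+1)}$.

Suppose that $S/m_0^2\to\infty$. Choose $x_N$ with $m_0\ll x_N\ll\sqrt S$. Splitting the integral in (6) at $|u|=x_N$ gives

$$\rho_N(1)\le\rho_N(I_+)\le\rho_N(I_-)\le\frac{\rho_N(1)}{1-\sigma^2x_N^2/S}+\frac{Lx_N^{-2b}}{2\pi}=(1+o(1))\rho_N(1).$$

Theorem 2 then gives $\mathcal R_N\sim\mathcal R_N(\hat f)\sim\rho_N(1)$.

Suppose instead that $S\le Cm_0^2$ along a subsequence. Let $q$ be the maximizer in (6) for $H=1$, whose cutoff satisfies $m\asymp m_0$. On $[m/4,m/2]$, the function $Nq$ lies between two positive constants, and $I_+\le1-c$ by (24). Using this $q$ in the definition of $\rho_N(I_+)$ gives

$$\rho_N(I_+)\ge\rho_N(1)+c'm/N\ge(1+c'')\rho_N(1)$$

for some $c''>0$. By Theorem 2(2), $\mathcal R_N$ is not equivalent to $\rho_N(1)$. □
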